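# On all equivalences between MESP and 0/1 D-Opt and the upper bounds that they transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte, Fampa and Lee showed that every instance of maximum-entropy sampling (MESP) is equivalent to an instance of 0/1 D-optimality (D-Opt) whose natural bound is the NLP-Id bound. We strengthen this existence theorem to a classification. Allowing a linear term in the D-Opt objective, we embed each of the two known maps in an $n$-parameter family. For almost every covariance matrix of rank $r$, there are no other equivalent instances, provided that the sample size satisfies $s\ge3$ and $r\ge\max\{7,s+3\}$. For positive-definite matrices, this range is best possible. The best natural bound in each family is the value of a convex program. For the first family, it dominates every admissible NLP bound on every instance. On almost every positive-definite instance the domination is strict, unless the NLP bound is already exact.

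## 1 Introduction

Two basic problems of experimental design ask for $s$ out of $n$ items that maximize a determinant. In the maximum-entropy sampling problem (MESP), the items are jointly Gaussian variables, and the determinant is a principal minor of their covariance matrix. In 0/1 D-optimality (0/1 D-Opt), the items are design points, and the determinant is that of an information matrix. Exact algorithms for both use branch-and-bound (B\&B), and each way of rewriting one problem as the other is a possible source of upper bounds. We ask for all such rewritings on the same ground set, and for the best one.

**Brief literature review.** See [7] for background on MESP. Li et al. [9] gave a map $\mathcal F$ from positive-definite MESP to D-optimal data fusion, together with a converse. Ponte, Fampa and Lee [10, Thms. 10 and 11] proved the equivalence in general, with a map $\mathcal D$ from MESP to 0/1 D-Opt and a map $\mathcal M$ going back. They identified the $\mathcal D$-induced natural bound with NLP-Id [10, Thm. 28], which is one of the NLP bounds of [2]. Anstreicher et al. [1] extended $\mathcal D$ and $\mathcal F$ to one-parameter families. These works leave open whether there are other equivalences.

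A symmetric matrix is determined, up to signs, by its principal minors of all orders [6]. A MESP instance only sees the minors of order $s$. In the setting of fixed-size determinantal point processes, Hino and Yano [8] showed by counting dimensions that these do not suffice when $\binom ns<\binom{n+1}2$.

Diagonal scaling of MESP bounds, with convexity in the logarithm of the scaling vector, is due to Chen, Fampa and Lee [3]; also see [12]. It was applied to NLP bounds for remote sampling in [11]. Our maps use the same device.

**Organization and contributions.** In §2, we define maps $\mathcal D_d$ and $\mathcal F_d$ with a vector parameter $d$. Our main result, Theorem 11, says that for almost every $C$ in the range stated in the abstract, they produce every equivalent 0/1 D-Opt instance, with any number of factors. The key step is that the principal minors of order $s$ determine $C$ up to signs. For almost every positive-definite $C$, this holds exactly when the count of [8] does not forbid it. We also classify the continuous maps without a linear term, at every instance (Corollary 14).

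In §3, we optimize the natural bound over $d$. Where [10] obtains equality with one NLP bound, we obtain domination of all of them, and the domination is almost always strict (Theorems 16 and 18). We also characterize when the new bound improves the natural bound of a given 0/1 D-Opt instance (Theorem 19). In §4, we show that the enlarged family is closed under branching. We make no comparison with the linx, BQP or factorization bounds, or with the relaxations of [1, §5] whose scaling parameter lies outside the range of the maps.

**Notation.** Let $N:=\{1,\dots,n\}$, let $\mathbf e$ be the all-one vector, and let $P_s:=\{x\in[0,1]^n:\mathbf e^\top x=s\}$. The symmetric, positive-semidefinite and positive-definite matrices of order $n$ are $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$. We put $X:=\operatorname{Diag}(x)$, $Y:=\operatorname{Diag}(y)$ and $D:=\operatorname{Diag}(d)$. Logarithms of vectors are taken entrywise, and $\operatorname{ldet}:=\log\det$ is $-\infty$ on singular matrices.

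We write $A_{i\cdot}$ for a row of $A$, $C_T$ for a principal submatrix of $C$ (with $\det C_\emptyset=1$), and $C/T$ for the Schur complement of $C_T$ in $C$. The vector of principal minors of order $k$ is $\varphi_k(C)$. We write $C'\sim C$ if $C'=\Sigma C\Sigma$ for a diagonal $\Sigma$ with diagonal entries $\pm1$. The extreme eigenvalues of $C$ are $\lambda_{\max}$ and $\lambda_{\min}$, with multiplicities $\mu_{\max}$ and $\mu_{\min}$. "Almost every $C$ of rank $r$" means $C=FF^\top$ for Lebesgue-almost every $F\in\mathbb R^{n\times r}$. We freely use the identities
$$\det C_{T\cup J}=\det C_T\,\det (C/T)_J\quad(T\cap J=\emptyset),\qquad \det(C^{-1})_J=\det C_{N\setminus J}/\det C .$$

## 2 On the equivalences between MESP and 0/1 D-Opt

**MESP.** For $C\in\mathbb S^n_+$ and $0<s<n$ with $\operatorname{rank}C\ge s$, the instance $\mathrm{MESP}(C,s)$ is
$$z_{\rm MESP}(C,s):=\max\{\operatorname{ldet}C_S: S\subset N,\ |S|=s\}.$$
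For $d\in\mathbb R^n_{++}$, put $\hat C:=D^{-1/2}CD^{-1/2}$. For $x\in[0,1]^n$, define
$$f(x;C,d):=\operatorname{ldet}\big(I_n+X^{1/2}(\hat C-I_n)X^{1/2}\big)+x^\top\log d .$$
Expanding the determinant in principal minors gives
$$f(x;C,d)=\log\Big(\sum_{T\subseteq N}\det C_T\prod_{i\in T}\frac{x_i}{d_i}\prod_{i\notin T}(1-x_i)\Big)+x^\top\log d.\tag{1}$$
So $f(x;C,d)=\operatorname{ldet}C_S$ when $x$ is the incidence vector of $S$.

**0/1 D-Opt.** Let $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{q\times m}$, with $E:=A^\top A+B^\top B\succ0$. The columns are the *factors*. Given $w\in\mathbb R^n$ and $K\in\mathbb R$, we maximize
$$g(y):=\operatorname{ldet}(A^\top YA+B^\top B)+w^\top y+K$$
over binary $y$ with a prescribed sum. With $w=\mathbf 0$, $K=0$ and sum $s$, this is $\text{D-Opt}(A,B,s)$. The instance is *pure* if $B=0$. The *natural bound* relaxes $y$ to $[0,1]^n$.

The map $\mathcal M$ of [10] produces the covariance matrix
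$$H(A,B):=I_n-AE^{-1}A^\top,$$
which satisfies $0\preceq H(A,B)\preceq I_n$. From $\det(I-MM^\top)=\det(I-M^\top M)$ we get, as in [10],
$$\operatorname{ldet}\big(A^\top(I_n-X)A+B^\top B\big)=\operatorname{ldet}E+f(x;H(A,B),\mathbf e).\tag{2}$$

**Definition 1.** The tuple $(A,B,w,K)$ is a *model of type $\mathcal D$* of $\mathrm{MESP}(C,s)$ if $g(\mathbf e-x)=\operatorname{ldet}C_S$ for the incidence vector $x$ of every $s$-set $S$. It is a *model of type $\mathcal F$* if the same holds with $g(x)$ in place of $g(\mathbf e-x)$. A model is *plain* if $w=\mathbf 0$.

Plain models of the two types are the complementation equivalences and the complete equivalences of [10].

**Definition 2.** Let $d\in\mathbb R^n_{++}$.

- If $D\succeq C$, then $\mathcal D_d(C)$ is given by $A:=(I_n-\hat C)^{1/2}$, $B:=\hat C^{1/2}$, $w:=-\log d$, $K:=\mathbf e^\top\log d$.
- If $D\preceq C$, then $\mathcal F_d(C)$ is given by $A:=(\hat C-I_n)^{1/2}$, $B:=I_n$, $w:=\log d$, $K:=0$.

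**Theorem 3.** *For all $x\in[0,1]^n$, we have $g(\mathbf e-x)=f(x;C,d)$ for $\mathcal D_d(C)$, and $g(x)=f(x;C,d)$ for $\mathcal F_d(C)$. Hence these are models of $\mathrm{MESP}(C,s)$, and in both cases $f(\cdot\,;C,d)$ is concave. Their matrices $H(A,B)$ are $\hat C$ and $\hat C^{-1}$, respectively.*

*Proof.* For $\mathcal D_d$ we have $E=I_n$ and $H(A,B)=\hat C$, and we apply (2). For $\mathcal F_d$ we have $\det(I_n+AXA)=\det(I_n+X^{1/2}A^2X^{1/2})$. Also, $E=\hat C$ commutes with $A$, so $H(A,B)=\hat C^{-1}$. ∎

We call two models of the same type *essentially identical* if they are connected by the following operations and their inverses:

1. replacing $(A,B)$ by $(AM,BM)$, with $M$ invertible;
2. replacing $B$ by a matrix with the same $B^\top B$;
3. changing the signs of some rows of $A$;
4. appending an idle factor, that is, passing to $(A\ \ \mathbf 0)$ and $B\oplus(1)$;
5. adding a multiple of $\mathbf e$ to $w$.

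In each case $K$ is adjusted so that $g$ does not change on the relaxed feasible region. The operations preserve $H(A,B)$ up to $\sim$, and the converse also holds.

**Lemma 4.** *If $H(A,B)\sim H(A',B')$, then $(A,B)$ and $(A',B')$ are connected by operations 1–4.*

*Proof.* By operations 3, 4 and 1, we may assume that the two matrices $H$ are equal and that $E=E'=I_m$. Then $AA^\top=A'A'^\top$, so $A'=AO$ with $O$ orthogonal. Finally, $B'^\top B'=I_m-A'^\top A'=(BO)^\top(BO)$. ∎

In this sense, the maps $\mathcal D$ and $\mathcal F$ of [10] are the cases $d=\lambda_{\max}\mathbf e$ and $d=\lambda_{\min}\mathbf e$. The maps of [1] are the cases in which $d$ is a multiple of $\mathbf e$.

To classify models, we must recover $C$ from $\varphi_s(C)$. We first do so for $n=7$, and then assemble the general case from B\&B subproblems with seven free indices. We start with an easy special case of [6].

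**Lemma 5.** *If $C,C'\in\mathbb S^n$ have the same principal minors of orders $1,2,3$, and $C$ has no zero entry, then $C'\sim C$.*

*Proof.* The diagonals agree. The minors of order 2 give $\varepsilon_{ij}:=C'_{ij}/C_{ij}=\pm1$. Those of order 3 give $\varepsilon_{ij}=\varepsilon_{1i}\varepsilon_{1j}$. Take $\Sigma_{ii}:=\varepsilon_{1i}$. ∎

**Lemma 6.** *There is a dense open set $\mathcal O\subset\mathbb S^7$ with the following property. Let $G\in\mathcal O$, $Z\in\mathbb S^7$ and $i\ne j$. Suppose that the derivative of $\det G_S$ in direction $Z$ is zero for every $3$-set $S\not\supseteq\{i,j\}$. Then all entries of $Z$ other than $Z_{ij}=Z_{ji}$ are zero. In particular, the differential of $\varphi_3$ is injective at each point of $\mathcal O$.*

*Proof.* For one pair $\{i,j\}$, the property says that a $30\times27$ matrix, whose entries are polynomials in $G$, has full column rank. By symmetry among the pairs, it suffices to find one $G\in\mathbb S^7$ that has the property for $\{1,2\}$. Take
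$$G:=\begin{pmatrix}I_3&a\\a^\top&I_4\end{pmatrix},\qquad a:=\begin{pmatrix}1&1&1&1\\-1&1&1&1\\1&1&2&3\end{pmatrix},$$
with the columns of $a$ indexed by $L:=\{4,5,6,7\}$. The derivative in question is $\operatorname{Tr}(\operatorname{adj}(G_S)Z_S)$.

For the four triples $S\subset L$ we get $\operatorname{Tr}Z_S=0$. Hence $Z_{ll}=0$ for $l\in L$.

For $S=\{i,j,l\}$ with $i\le3$ and $j,l\in L$, we get
$$Z_{ii}-2a_{ij}Z_{ij}-2a_{il}Z_{il}+2a_{ij}a_{il}Z_{jl}=0.$$
With $v_{il}:=a_{il}Z_{il}-Z_{ii}/4$, this reads
$$v_{ij}+v_{il}=a_{ij}a_{il}Z_{jl}.\tag{3}$$
Add (3) over the two pairs of a splitting of $L$ into pairs. The left side does not depend on the splitting. For $i=1,2$, this gives
$$\pm Z_{45}+Z_{67}=\pm Z_{46}+Z_{57}=\pm Z_{47}+Z_{56}.$$
So $Z_{45}=Z_{46}=Z_{47}=:\alpha$ and $Z_{67}=Z_{57}=Z_{56}=:\beta$. For $i=3$, it gives $\alpha+6\beta=2\alpha+3\beta=3\alpha+2\beta$, so $\alpha=\beta=0$. Now (3) forces $v=0$, that is,
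$$a_{il}Z_{il}=Z_{ii}/4\qquad(i\le3,\ l\in L).\tag{4}$$

Finally, take $S=\{i,3,l\}$ with $i\in\{1,2\}$ and $l\in\{5,6,7\}$, and put $t:=a_{3l}$. Using (4), the equation is
$$-Z_{ii}t^2+2Z_{i3}t+\tfrac12(Z_{ii}-Z_{33})=0.$$
It holds for $t=1,2,3$, so $Z_{ii}=Z_{i3}=Z_{33}=0$. By (4), only $Z_{12}$ can be nonzero.

For the last claim, apply the property to two different pairs. ∎

Next, we pass from infinitesimal to global uniqueness. The use of redundant infinitesimal rigidity for this purpose is familiar from the rigidity of frameworks [4, 14]. We need three standard facts (see [5]):

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic relation whose domain has nonempty interior admits a $C^3$ selection on some nonempty open set. This follows from definable choice and smooth cell decomposition [5, Chaps. 6 and 7].

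**Lemma 7.** *There is a nonzero polynomial $\psi$ on $\mathbb S^7$ such that every $G\in\mathbb S^7_{++}$ with $\psi(G)\neq0$ has the following properties.*

*(i) Let $G_0\in\{G,G^{-1}\}$ and $k\in\{3,4\}$. If $G'\in\mathbb S^7_+$ and $\varphi_k(G')$ is a positive multiple of $\varphi_k(G_0)$, then $G'\sim tG_0$ for some $t>0$.*

*(ii) For $|J|\in\{3,4\}$, the matrix $(G_J)^{-1}$ has no zero entry.*

*Proof.* Let $\mathcal B_k$ be the set of $G\in\mathbb S^7_{++}$ for which some $G'\in\mathbb S^7_+$ satisfies $\varphi_k(G')=\varphi_k(G)$ and $G'\not\sim G$. This set is semialgebraic. It suffices to show that $\mathcal B_3$ and $\mathcal B_4$ have empty interior. Indeed, a nonzero polynomial $\psi_0$ then vanishes on both. We take for $\psi$ the product of $\psi_0(G)$, the numerator of $\psi_0(G^{-1})$, and all cofactors of the matrices $G_J$ in (ii).

Suppose that $\mathcal B_k$ has nonempty interior. Then there are a nonempty open set $\mathcal U\subset\mathbb S^7_{++}$ and a $C^3$ map $\theta:\mathcal U\to\mathbb S^7_+$ with
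$$\varphi_k(\theta(G))=\varphi_k(G),\qquad\theta(G)\not\sim G\qquad(G\in\mathcal U).\tag{5}$$

*Case $k=3$.* We may assume that $\mathcal U\subset\mathcal O$. By the chain rule and Lemma 6, the differential of $\theta$ is injective, so $\theta$ is an open map. We can therefore shrink $\mathcal U$ to an open box with $\theta(\mathcal U)\subset\mathcal O$.

Differentiate (5) with respect to an off-diagonal entry $G_{ij}$. The minor $\det G_S$ does not involve $G_{ij}$ if $S\not\supseteq\{i,j\}$. By Lemma 6, applied at $\theta(G)$, the matrix $\partial\theta/\partial G_{ij}$ is zero outside positions $ij$ and $ji$. Now fix the diagonal of $G$. Then each $\theta_{ii}$ is constant, and each off-diagonal $\theta_{ij}$ is a function of $G_{ij}$ alone. For distinct $i,j,l$, equation (5) says that
$$\theta_{ii}\theta_{jj}\theta_{ll}+2\theta_{ij}\theta_{jl}\theta_{il}-\theta_{ll}\theta_{ij}^2-\theta_{ii}\theta_{jl}^2-\theta_{jj}\theta_{il}^2=\det G_{\{i,j,l\}}.\tag{6}$$
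Differentiating in $G_{jl}$ and $G_{il}$, and then also in $G_{ij}$, we obtain
$$\theta_{ij}\,\theta'_{jl}\,\theta'_{il}=G_{ij},\qquad\theta'_{ij}\,\theta'_{jl}\,\theta'_{il}=1 .$$
The three variables are independent. So each $\theta'_{ij}$ is a constant $\varepsilon_{ij}$, with $\varepsilon_{ij}\varepsilon_{jl}\varepsilon_{il}=1$, and $\theta_{ij}=\varepsilon_{ij}G_{ij}$.

Both sides of (6) are now polynomials in the off-diagonal entries of $G$. The coefficient of $G_{ij}^2$ gives $\theta_{ll}\varepsilon_{ij}^2=G_{ll}$. Any two indices avoid a common pair $\{i,j\}$, so $\rho:=\theta_{ll}/G_{ll}$ does not depend on $l$. The constant term gives $\rho^3=1$. Hence $\rho=1$ and $\varepsilon_{ij}=\pm1$, and $\varepsilon_{ij}=\varepsilon_{1i}\varepsilon_{1j}$ for $i,j\neq1$. Thus $\theta(G)\sim G$, contradicting (5).

*Case $k=4$.* The map $\iota(G):=(\det G)^{1/3}G^{-1}$ is a diffeomorphism of $\mathbb S^7_{++}$ that commutes with sign conjugation. Up to complementing the index sets, $\varphi_4=\varphi_3\circ\iota$. So the differential of $\varphi_4$ is injective on a dense open subset of $\mathbb S^7_{++}$, and as before we may assume that $\theta$ is an open map into $\mathbb S^7$. Its image then lies in the interior of $\mathbb S^7_+$, which is $\mathbb S^7_{++}$. Applying $\iota$ to (5) shows that the open set $\iota(\mathcal U)$ lies in $\mathcal B_3$, which we have excluded. ∎

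**Definition 8.** Let $s\ge3$, $n\ge\max\{7,s+3\}$ and $k:=\min\{s,4\}$. A *frame* is a pair of disjoint sets $T,U\subseteq N$ with $|T|=s-k$ and $|U|=7$, so that $|T\cup U|=\max\{7,s+3\}$. A matrix $C\in\mathbb S^n_+$ is *$s$-regular* if it has no zero entry and, for every frame, $C_{T\cup U}\succ0$ and $\psi((C/T)_U)\neq0$.

Regularity is typical for both problems.

**Proposition 9.** *Let $s\ge3$ and $\max\{7,s+3\}\le r\le n$.*

*(i) Almost every $C$ of rank $r$ is $s$-regular.*

*(ii) If $m\ge7$ and $q:=m-n+r\ge0$, then $H(A,B)$ is $s$-regular for almost every $(A,B)\in\mathbb R^{n\times m}\times\mathbb R^{q\times m}$. Here $q=0$ is the pure case.*

*Proof.* Regularity asks that finitely many rational functions of the data be nonzero. It suffices to check that none of them vanishes identically.

(i) No entry of $FF^\top$ is identically zero. As $|T\cup U|\le r$, the block $(FF^\top)_{T\cup U}$ can be any positive-definite matrix, such as $I\oplus G$ with $\psi(G)\ne0$.

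(ii) Write $H:=H(A,B)$. An off-diagonal entry $H_{ij}$ is nonzero when $A_{i\cdot}=A_{j\cdot}\neq0$ and $E\succ0$, which can be arranged because $n+q>m$. Given a frame, let $V:=N\setminus(T\cup U)$. Then $|V|+q\ge m$, so we can make $M:=A_{V\cdot}^\top A_{V\cdot}+B^\top B$ positive definite. By (2), $H_{T\cup U}\succ0$, which also takes care of the diagonal entries. The Woodbury identity gives
$$\big((H/T)_U\big)^{-1}=\big((H_{T\cup U})^{-1}\big)_U=I_7+A_{U\cdot}M^{-1}A_{U\cdot}^\top .$$
Since $m\ge7$, the right side covers an open subset of $\mathbb S^7$ as $A_{U\cdot}$ varies. ∎

**Theorem 10.** *Let $C$ be $s$-regular, and let $C'\in\mathbb S^n_+$ have any rank.*

*(i) If $\det C'_S=\det C_S$ for all $s$-sets $S$, then $C'\sim C$.*

*(ii) If $\det C'_{N\setminus S}=\det C_S$ for all $s$-sets $S$, then $C'\succ0$.*

*Proof.* Let $\pi(R):=\det C_R$. Let $\pi'(R):=\det C'_R$ in case (i), and $\pi'(R):=\det C'_{N\setminus R}$ in case (ii). Then $\pi'=\pi>0$ on $s$-sets.

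*Step 1: one frame.* Fix a frame $(T,U)$, and let $G:=(C/T)_U$. For $J\subseteq U$, let $\propto$ denote equality up to a positive factor that does not depend on $J$. We have
$$\pi(T\cup J)\propto\det G_J\propto\det(G^{-1})_{U\setminus J}.$$

In case (i), $T$ lies in an $s$-set, so $C'_T\succ0$. The matrix $G':=(C'/T)_U\succeq0$ satisfies $\det G'_J\propto\pi'(T\cup J)$. Taking $|J|=k$, Lemma 7 gives $G'\sim tG$.

In case (ii), $V:=N\setminus(T\cup U)$ lies in the complement of an $s$-set, so $C'_V\succ0$. The matrix $G':=(C'/V)_U\succeq0$ satisfies $\det G'_{U\setminus J}\propto\pi'(T\cup J)$. Lemma 7, for minors of order $7-k$, gives $G'\sim tG^{-1}$.

In either case, $\pi'(T\cup J)/\pi(T\cup J)\propto t^{\pm|J|}$, and this ratio is $1$ for $|J|=k$. So there is $\gamma>0$ with
$$\pi'(T\cup J)=\gamma^{\,k-|J|}\,\pi(T\cup J)\qquad(J\subseteq U).\tag{7}$$

*Step 2: all frames.* Taking $J=\emptyset$ in (7) shows that $\gamma=\gamma_T$ depends only on $T$. Suppose that $T'$ is obtained from $T$ by exchanging one element. Applying (7) to $T\cup T'$ from both sides gives $\gamma_T^{k-1}=\gamma_{T'}^{k-1}$. Hence $\gamma$ is the same for all frames, and
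$$\pi'(R)=\gamma^{\,s-|R|}\pi(R)\qquad(s-3\le|R|\le s).\tag{8}$$

*Step 3: inversion.* Fix an $s$-set $S$. Let $Q:=(C'_S)^{-1}$ in case (i), and $Q:=C'/(N\setminus S)$ in case (ii). For $J\subseteq S$ with $|J|\le3$, equation (8) gives
$$\det Q_J=\frac{\pi'(S\setminus J)}{\pi'(S)}=\gamma^{|J|}\det\big((C_S)^{-1}\big)_J .$$
The matrix $(C_S)^{-1}$ has no zero entry. Indeed, each of its principal blocks of order $k$ is $(G_J)^{-1}$ for a frame with $S=T\cup J$, and Lemma 7(ii) applies. By Lemma 5, $Q\sim\gamma(C_S)^{-1}$.

In case (ii), it follows that $\det C'=\pi'(S)\det Q>0$. In case (i), $C'_S\sim\gamma^{-1}C_S$, and comparing determinants gives $\gamma=1$. As $S$ is arbitrary and $s\ge3$, the matrices $C$ and $C'$ share all principal minors of order at most 3. Lemma 5 gives $C'\sim C$. ∎

We can now prove the main result.

**Theorem 11.** *Let $s\ge3$ and $\max\{7,s+3\}\le r\le n$. The following hold for every $s$-regular $C$, and hence for almost every $C\in\mathbb S^n_+$ of rank $r$.*

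*(i) Every model of type $\mathcal D$ of $\mathrm{MESP}(C,s)$ is essentially identical to $\mathcal D_d(C)$ for some $d\in\mathbb R^n_{++}$ with $D\succeq C$.*

*(ii) A model of type $\mathcal F$ exists only if $C\succ0$. Every such model is essentially identical to $\mathcal F_d(C)$ for some $d\in\mathbb R^n_{++}$ with $D\preceq C$.*

*If the model is plain, then $d$ is a multiple of $\mathbf e$.*

*Proof.* Let $(A,B,w,K)$ be a model, and let $H:=H(A,B)$.

(i) By (2), there is a constant $c$ such that, for all $s$-sets $S$,
$$\operatorname{ldet}C_S=\operatorname{ldet}H_S-\sum_{i\in S}w_i+c.$$
Put $\log d:=-w+(c/s)\mathbf e$. Then $\varphi_s(D^{1/2}HD^{1/2})=\varphi_s(C)$, and Theorem 10(i) gives $H\sim\hat C$. From $H\preceq I_n$ we get $D\succeq C$.

(ii) This time (2) gives
$$\operatorname{ldet}C_S=\operatorname{ldet}H_{N\setminus S}-\sum_{i\notin S}w_i+c.$$
So $\Delta H\Delta$ satisfies the hypothesis of Theorem 10(ii), for a suitable positive diagonal matrix $\Delta$. Hence $H\succ0$, and for another constant $c'$,
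$$\operatorname{ldet}C_S=\operatorname{ldet}(H^{-1})_S+\sum_{i\in S}w_i+c'.$$
Put $\log d:=w+(c'/s)\mathbf e$. Theorem 10(i) gives $H^{-1}\sim\hat C$. From $H\preceq I_n$ we get $C\succeq D\succ0$.

In both cases, Theorem 3 and Lemma 4 identify $(A,B)$, and operation 5 identifies $w$. The constant $K$ is then determined by the value at one $s$-set. If $w=\mathbf 0$, our $d$ is a multiple of $\mathbf e$. ∎

For $r=n$, the hypothesis on $(n,s)$ excludes only $s\in\{1,2,n-2,n-1\}$ and $(n,s)=(6,3)$. The dimension count of [8] shows that each of these cases must be excluded.

**Proposition 12.** *If $s\in\{1,2,n-2,n-1\}$ or $(n,s)=(6,3)$, then almost every $C\in\mathbb S^n_{++}$ has a plain model of type $\mathcal D$ that is not essentially identical to any $\mathcal D_d(C)$.*

*Proof.* In these cases $\binom ns<\binom{n+1}2$. Near almost every $C$, the differential of $\varphi_s$ has constant rank, so the fiber through $C$ has positive dimension. Choose $C'\succ0$ in this fiber with $C'\not\sim C$. The map $\mathcal D$ of [10], applied to $C'$, gives a plain model of $\mathrm{MESP}(C,s)$ whose matrix $H$ is a positive multiple of $C'$.

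Suppose that this model is essentially identical to $\mathcal D_d(C)$. Comparing linear terms shows that $d$ is a multiple of $\mathbf e$, so $C'\sim tC$ with $t>0$. Comparing minors gives $t=1$, a contradiction. ∎

Some matrices must also be excluded. For example, all matrices $I_n+t\mathbf e\mathbf e^\top$ with $t\ge0$ give a constant objective [8]. Some rank hypothesis is needed too: for $r=s$, the matrices $FMF^\top$ with $M\succ0$ and $\det M=1$ all have the same minors of order $s$. We do not settle the other singular cases outside the range of Theorem 11.

**Corollary 13.** *Let $C$ be $s$-regular. A plain model needs at least $n-\mu_{\max}$ factors if it has type $\mathcal D$, and at least $n-\mu_{\min}$ factors if it has type $\mathcal F$. No plain model is pure, unless all positive eigenvalues of $C$ are equal.*

*Proof.* With $d=\rho\mathbf e$, we have $m\ge\operatorname{rank}(I_n-H)=\operatorname{rank}(C-\rho I_n)$, where $\rho\ge\lambda_{\max}$ or $\rho\le\lambda_{\min}$ according to the type. In a pure model, $H$ is a singular orthogonal projector. So the type is $\mathcal D$, and $C/\rho$ is a projector. ∎

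For maps that vary continuously with the instance, there are no exceptional matrices.

**Corollary 14.** *Let $n\ge7$ and $3\le s\le n-3$. Suppose that a rule assigns a plain model, of one fixed type, to each $C\in\mathbb S^n_+$ of rank at least $s$, and that $H(A,B)$ depends continuously on $C$. Then the type is $\mathcal D$. Moreover, for every such $C$, the model is essentially identical to $\mathcal D_{\rho\mathbf e}(C)$ for some $\rho\ge\lambda_{\max}$.*

*Proof.* Write $H(C)$ for the assigned matrix. By Proposition 9, $C$ is a limit of $s$-regular matrices $C_j\succ0$. We apply Theorem 11 to these, and pass to a subsequence on which the sign matrix $\Sigma$ is constant.

Suppose that the type is $\mathcal F$, and take $C$ of rank $n-1$. Then $H(C_j)\Sigma C_j\Sigma=\rho_jI_n$ with $0<\rho_j\le\lambda_{\min}(C_j)\to0$. So $H(C)\Sigma C\Sigma=0$, and $\operatorname{rank}H(C)\le1$. But by (2), $H(C)$ has a nonzero minor of order $n-s\ge3$, a contradiction.

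So the type is $\mathcal D$, and $H(C_j)=\gamma_j\Sigma C_j\Sigma$ with $0<\gamma_j\le1/\lambda_{\max}(C_j)$. In the limit, $H(C)=\gamma\Sigma C\Sigma$ with $0\le\gamma\le1/\lambda_{\max}$. As $H(C)$ has a nonzero minor of order $s$, we have $\gamma>0$. Apply Lemma 4, with $\rho:=1/\gamma$. ∎

The map $\mathcal D$ of [10] is such a rule, with $H(C)=C/\lambda_{\max}$. Corollary 14 shows that no such rule can avoid complementation.

## 3 Transferring upper bounds

### 3.1 The best natural bound

By Theorem 3, the natural bound of $\mathcal D_d(C)$ or $\mathcal F_d(C)$ is
$$z_d(C,s):=\max_{x\in P_s}f(x;C,d).$$
With $d$ ranging over $\mathbb R^n_{++}$, we define
$$z_{\mathcal D}(C,s):=\inf_{D\succeq C}z_d(C,s),\qquad z_{\mathcal F}(C,s):=\inf_{D\preceq C}z_d(C,s),$$
so that $z_{\mathcal F}=+\infty$ for singular $C$.

**Theorem 15.** *Consider any instance $\mathrm{MESP}(C,s)$.*

*(i) In the variable $u:=\log d$, the problem defining $z_{\mathcal D}(C,s)$ is a convex program.*

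*(ii) If $C\succ0$, then $z_{\mathcal F}(C,s)=z_{\mathcal D}(C^{-1},n-s)+\operatorname{ldet}C$.*

*(iii) If $C$ is $s$-regular, then $\min\{z_{\mathcal D},z_{\mathcal F}\}$ is the infimum of the natural bounds of all models of $\mathrm{MESP}(C,s)$.*

*Proof.* (i) By (1), for fixed $x$ the function $f$ is either identically $-\infty$, or a log-sum-exp function of $u$ plus a linear function. So $z_d$ is convex in $u$. Write $C=FF^\top$. The constraint $D\succeq C$ is $h(u)\le1$, where
$$h(u):=\lambda_{\max}(\hat C)=\max_{\|v\|=1}\sum_{i\in N}e^{-u_i}(F_{i\cdot}v)^2,\tag{9}$$
and $h$ is convex.

(ii) Replacing $T$ by $N\setminus T$ in (1) gives $f(x;C,d)=f(\mathbf e-x;C^{-1},d^{-1})+\operatorname{ldet}C$, where $d^{-1}$ is taken entrywise. Also, $D\preceq C$ if and only if $D^{-1}\succeq C^{-1}$.

(iii) Essentially identical models have the same natural bound. Apply Theorem 11. ∎

For $\rho\ge\lambda_{\max}$, the bound $z_{\rho\mathbf e}$ is nondecreasing in $\rho$ (see [10, Lem. 23], or (12) below). So for $s$-regular $C$, no plain model improves on the better of NLP-Id and complementary NLP-Id. Any gain must come from the linear term.

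By (ii), we only need to study $z_{\mathcal D}$. The results of §3.2 carry over to $z_{\mathcal F}$ and the complementary NLP bounds.

### 3.2 NLP bounds and natural bounds

The NLP bound $z_{\rm NLP}$ of [2] is the maximum over $x\in P_s$ of
$$\nu(x):=\operatorname{ldet}\Big(\operatorname{Diag}((\gamma d)^x)+\gamma\operatorname{Diag}(x^{p/2})(C-D)\operatorname{Diag}(x^{p/2})\Big)-s\log\gamma,$$
where powers are taken entrywise. We call $(d,p,\gamma)$ *admissible* if it meets the concavity conditions of [2]:
$$D\succeq C,\qquad p\ge\mathbf e,\qquad\gamma>0,\qquad0<\gamma d_i\le\exp(p_i-\sqrt{p_i})\quad(i\in N).$$
This covers NLP-Id, NLP-Di and NLP-Tr, with every permitted $\gamma$.

**Theorem 16.** *For every instance and all admissible $(d,p,\gamma)$, we have $z_{\mathcal D}\le z_d\le z_{\rm NLP}$.*

*Proof.* Let $x\in P_s$, $A:=(I_n-\hat C)^{1/2}$ and $y_i:=x_i^{p_i}(\gamma d_i)^{1-x_i}$. Factor $\operatorname{Diag}((\gamma d)^{x/2})$ out of both sides of the matrix in $\nu$. This gives
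$$\nu(x)=\operatorname{ldet}(I_n-AYA)+x^\top\log d,\qquad f(x;C,d)=\operatorname{ldet}(I_n-AXA)+x^\top\log d.\tag{10}$$
We have $y\le x$, as was also noted in the proof of [11, Lem. 11]. Indeed, $y_i=0$ if $x_i=0$, and otherwise $\log x_i\le x_i-1$ gives
$$\log(y_i/x_i)=(p_i-1)\log x_i+(1-x_i)\log(\gamma d_i)\le(1-x_i)(1-\sqrt{p_i})\le0.\tag{11}$$
Hence $I_n-AYA\succeq I_n-AXA$, and $\nu(x)\ge f(x;C,d)$. ∎

To study strictness, we need an optimality condition for $d$. Let $D\succeq C$ and $A:=(I_n-\hat C)^{1/2}$. Where $f(x;C,d)$ is finite, put
$$W:=A(I_n-AXA)^{-1}A.$$
Then $W_{ii}\ge0$, with equality if and only if $A_{i\cdot}=0$, that is, if and only if $d_i=C_{ii}$.

**Lemma 17.** *Where $f$ is finite,*
$$\frac{\partial f}{\partial x_i}=u_i-W_{ii},\qquad\frac{\partial f}{\partial u_i}=x_i(1-x_i)W_{ii}.\tag{12}$$
*Moreover, $z_d=z_{\mathcal D}$ if and only if there are a maximizer $x$ of $f(\cdot\,;C,d)$ on $P_s$ and a matrix $\Omega\succeq0$ such that*
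$$\hat C\,\Omega=\Omega,\qquad\Omega_{ii}=x_i(1-x_i)W_{ii}\quad(i\in N).$$

*Proof.* The first formula follows from (10). Write the sum in (1) as $\sigma=(1-x_i)\sigma_0+x_ie^{-u_i}\sigma_1$, where $\sigma_0$ and $\sigma_1$ do not depend on $x_i$ or $u_i$. The first formula says that $W_{ii}=(\sigma_0-e^{-u_i}\sigma_1)/\sigma$. Therefore
$$\partial f/\partial u_i=x_i-x_ie^{-u_i}\sigma_1/\sigma=x_i(1-x_i)W_{ii}.$$

On $P_s\times\{u:h(u)\le1\}$, the function $\exp f$ is continuous, quasiconcave in $x$ and convex in $u$. Both sets are convex, and $P_s$ is compact. By Sion's minimax theorem [13], $z_{\mathcal D}=\max_x\inf_uf$. Hence $z_d=z_{\mathcal D}$ if and only if, for some maximizer $x$ of $f(\cdot\,;C,d)$, the point $u=\log d$ minimizes $f$ with this $x$ fixed, subject to $h\le1$.

That convex problem has a Slater point, so the KKT conditions characterize its minimizers. If $h(u)<1$, they read $\nabla_uf=\mathbf 0$, and $\hat C\Omega=\Omega$ forces $\Omega=0$. If $h(u)=1$, then as $v$ ranges over the maximizers in (9), the vector $\xi:=D^{-1/2}Fv$ ranges over the unit vectors with $\hat C\xi=\xi$. So $\partial h(u)$ is the convex hull of the vectors $-\operatorname{diag}(\xi\xi^\top)$. In both cases, the KKT conditions say that $\nabla_uf=\operatorname{diag}(\Omega)$ for some $\Omega\succeq0$ with $\hat C\Omega=\Omega$. ∎

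**Theorem 18.** *Let $n\ge3$ and $0<s<n$. For almost every $C\in\mathbb S^n_{++}$, all admissible $(d,p,\gamma)$ satisfy*
$$z_{\mathcal D}<z_{\rm NLP}\qquad\text{or}\qquad z_{\rm NLP}=z_{\rm MESP}.$$

*Proof.* Outside a null set, $C$ has no zero entry, its eigenvalues are simple, and its eigenvectors have no zero entry. For such a $C$, suppose that $z_{\mathcal D}=z_{\rm NLP}>z_{\rm MESP}$ for some admissible parameters.

No row of $D-C\succeq0$ is zero, so $d_i>C_{ii}$ for all $i$. By Theorem 16, $z_d=z_{\mathcal D}$, and we take $x$ and $\Omega$ from Lemma 17. The set $J:=\{i:0<x_i<1\}$ is nonempty, because $z_d>z_{\rm MESP}$. We have $\nu(x)\le z_{\rm NLP}=f(x;C,d)$, and $A$ has no zero row. So (10) and $y\le x$ force $y=x$. By (11), $p_i=1$ and $\gamma d_i=1$ for $i\in J$.

The diagonal of $\Omega$ is positive exactly on $J$. A nonzero column $\xi$ of $\Omega$ is therefore supported in $J$, and $\hat C\xi=\xi$ becomes $C\xi=\xi/\gamma$. By our choice of $C$, it follows that $J=N$ and $D=\lambda_{\max}I_n$, and that $\Omega$ is a multiple of $\xi\xi^\top$. Since $x$ is a maximizer in the relative interior of $P_s$, (12) shows that all $W_{ii}$ are equal. After rescaling $\xi$, we have
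$$\xi_i=\pm\sqrt{x_i(1-x_i)}\quad(i\in N),\qquad W\xi=\mathbf 0,\qquad W_{11}=\dots=W_{nn}.\tag{13}$$
Also, $W=A^2(I_n-XA^2)^{-1}$ and $I_n+XW=(I_n-XA^2)^{-1}$. Hence
$$C=\lambda_{\max}\big(I_n-W(I_n+XW)^{-1}\big).$$

We count parameters. The pair $(\lambda_{\max},x)$ has $n$ of them, and it determines $\xi$ up to finitely many signs. The symmetric matrices with $W\xi=\mathbf 0$ form a space of dimension $\binom n2$. The last condition in (13) defines a proper subspace of it, since it fails for $W=vv^\top$ with $v:=(\xi_2,-\xi_1,0,\dots,0)^\top$. So $C$ lies in a semialgebraic set of dimension less than $n+\binom n2=\dim\mathbb S^n$, which is a null set. ∎

### 3.3 Improving the natural bound for 0/1 D-Opt

When $\operatorname{rank}A<n$, and so whenever there are more candidate points than factors, the $\mathcal M$-induced NLP-Id bound equals the natural bound [10, Thm. 25]. The bound induced by $z_{\mathcal D}$ can be strictly better in this case too, and we can say exactly when.

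**Theorem 19.** *Consider an instance $\text{D-Opt}(A,B,s)$ with finite optimal value, where $A$ has no zero row, and let $\mathfrak z_{\mathcal N}$ be its natural bound. Then*
$$z_{\mathcal D}(H(A,B),n-s)+\operatorname{ldet}E\le\mathfrak z_{\mathcal N},$$
*and the left side is an upper bound for the instance. Equality holds if and only if there are an optimal solution $y$ of the natural relaxation and a matrix $\Omega\succeq0$ with*
$$A^\top\Omega=0,\qquad\Omega_{ii}=y_i(1-y_i)\quad(i\in N).$$
*In particular, the inequality is strict if, for every optimal $y$, some row of $A$ with fractional weight lies outside the span of the other rows with fractional weight.*

*Proof.* Let $C:=H(A,B)$. By (2), the left side is a valid bound. The choice $d=\mathbf e$ is feasible, and (2) gives $z_{\mathbf e}(C,n-s)+\operatorname{ldet}E=\mathfrak z_{\mathcal N}$, with $x=\mathbf e-y$.

Apply Lemma 17 at $d=\mathbf e$. The condition $C\Omega=\Omega$ is equivalent to $A^\top\Omega=0$. Each $W_{ii}$ is positive, since $C_{ii}<1$. By (12) and the optimality of $x$, the $W_{ii}$ take one common value on the fractional coordinates. Rescaling $\Omega$ gives the stated criterion.

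Finally, if $y_i$ is fractional, then column $i$ of such an $\Omega$ is a linear dependence among the rows with fractional weight, and row $i$ has a nonzero coefficient in it. ∎

**Example 20.** Let $A$ have rows $(2,0)$, $(0,2)$, $(1,0)$, and let $B:=I_2$ and $s:=1$. The natural relaxation maximizes $\log\big((1+4y_1+y_3)(1+4y_2)\big)$, and its unique solution is $y=(\frac12,\frac12,0)^\top$. As $\operatorname{rank}A<n$, the induced NLP-Id bound equals the natural bound $\log9$. The two rows with fractional weight are independent, so the bound of Theorem 19 is strictly smaller.

## 4 B\&B with transferred upper bounds

Applying $\mathcal D$ and then branching can give a weaker relaxation than branching and then applying $\mathcal D$ [10, §4.2]. For the maps $\mathcal D_d$, the two orders give the same relaxation when the child inherits $d$.

**Theorem 21.** *Let $D\succeq C$, and let $i\in N$ with $C_{ii}>0$. Let $d'$ and $x'$ be $d$ and $x$ without coordinate $i$. Then $\operatorname{Diag}(d')\succeq C_{N\setminus i}\succeq C/\{i\}$, and*
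$$f(x;C,d)=\begin{cases}f(x';C_{N\setminus i},d'),&\text{if }x_i=0;\\ f(x';C/\{i\},d')+\log C_{ii},&\text{if }x_i=1.\end{cases}$$

*Proof.* The matrix inequalities follow by taking a principal submatrix of $D-C$, and from the definition of the Schur complement. If $x_i=0$, only the sets $T\not\ni i$ contribute to (1). If $x_i=1$, only the sets $T\ni i$ contribute. For these, $\det C_T=C_{ii}\det(C/\{i\})_{T\setminus i}$, and the factor $1/d_i$ cancels the term $x_i\log d_i$. ∎

So any $d$ used at a node is a feasible starting point for the convex program of Theorem 15 at both children. It reproduces the parent's relaxation with the branching variable fixed, and re-optimizing $d$ can only improve the child's bound.
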